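# A Short Convergence Proof for Value-Centric Hypergradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Centric Hypergradient Descent (VCHD) is a bilevel method whose follower is a Gibbs distribution, sampled by stochastic gradient Langevin dynamics (SGLD). Anonymous (2026) proved that it finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-3})$ samples when the lower-level loss is strongly convex outside a ball. Their argument imports a contraction theorem for SGLD, develops second- and fourth-moment bounds, and compares the chain with a diffusion. We give a self-contained proof of the full theorem from two calculations about a single SGLD step. First, the step shrinks an explicit modulus of continuity, the sum of a linear function and a Gaussian error function. Second, by one integration by parts, it almost preserves the Gibbs distribution. The proof needs no stochastic calculus, no invariant law for the chain, and no uniform moment bound along the chain. It uses fewer hypotheses and only one restriction on the inner stepsize.

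## 1 Introduction

In bilevel optimization, a leader chooses $v\in\mathcal V\subset\mathbb R^p$ and a follower responds by making a loss $\ell(v,\cdot)$ small over $\mathbb R^d$. When this loss has several wells, the response can be modeled as random, with a Gibbs law at temperature $\tau>0$ (Kim & Hospedales, 2025; Anonymous, 2026). The leader then minimizes

$$J_\tau(v):=\mathbb E_{\theta\sim\pi_v}[f(v,\theta)],\qquad \pi_v(d\theta)\propto e^{-\ell(v,\theta)/\tau}\,d\theta. \tag{1}$$

VCHD estimates $\nabla J_\tau$ from $S$ consecutive SGLD iterates with stepsize $h$. Theorem 4.10 of Anonymous (2026) bounds its mean squared stationarity error over $K$ outer iterations by $O(1/K+1/S+1/(Sh)+h)$.

The difficulty lies in the inner loop. Without convexity, a gradient step can push nearby points apart, so contraction must come from the Gaussian noise. Moreover, only the averaged loss is assumed convex in the tails, and the functions averaged along the chain are only Lipschitz.

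The proof below makes three simplifications. (1) It replaces the imported contraction theorem by an exact Gaussian identity and a two-case inequality. (2) It replaces the comparison with a diffusion by one integration by parts. (3) It bounds the variance through the noise injected at each step, which removes the moment estimates for the chain. No lemma of the original paper and no result on Langevin sampling is assumed.

## 2 Related Work

**Analysis of VCHD.** The algorithm and the theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We retain their reduction to four empirical averages. The outer descent argument is standard (see, e.g., Ghadimi et al., 2016). Our contribution concerns the sampler.

**Contraction by reflection.** Reflection coupling goes back to Lindvall & Rogers (1986), and Eberle (2016) combined it with concave distances to contract nonconvex diffusions. Eberle & Majka (2019) and Majka et al. (2020) obtained contraction for Euler schemes with exact drift by estimating the fluctuations of the coupled distance. The original proof relies on the mini-batch theorem of Li et al. (2024), which uses a continuous-time interpolation, stopping times and martingale tail bounds.

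Our Lemma A.3 is a dual form of discrete reflection coupling, and an instance of the comparison principle for moduli of continuity (cf. Andrews & Clutterbuck, 2009). Both parts of our modulus have precedents. Eberle & Majka (2019, Lemma 2.7) note that the coupled Gaussian step preserves the mean distance. Durmus & Moulines (2019) propagate the normal distribution function through this coupling to bound total variation, and De Bortoli & Durmus (2019) combine such bounds with drift conditions. What we have not seen elsewhere is that the *sum* of these two functions contracts in a single step, mini-batches included.

**Bias and time averages.** Variance bounds from Lipschitz contraction appear in Joulin & Ollivier (2010), and summing one-step errors is standard in perturbation theory (Rudolf & Schweizer, 2018). Proposition A.2 follows these ideas. Mou et al. (2022) interpolate within a Langevin step and integrate by parts to bound relative entropy. Paulin & Whalley (2026) use Gaussian smoothing to absorb mini-batch noise in the strongly convex case. Poisson-equation methods give a better dependence on $h$ (Vollmer et al., 2016; Ye et al., 2026a,b), but require higher derivatives that are not available here.

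## 3 Value-Centric Bilevel Optimization

### 3.1 Problem Formulation

Write $\pi_v\varphi:=\int\varphi(v,\theta)\,\pi_v(d\theta)$, and set

$$\varphi_1:=f,\qquad \varphi_2:=\nabla_vf,\qquad \varphi_3:=\nabla_v\ell,\qquad \varphi_4:=f\,\nabla_v\ell.$$

As Proposition 4.5 verifies, the gradient of (1) is

$$\nabla J_\tau(v)=\pi_v\varphi_2-\tfrac1\tau\big(\pi_v\varphi_4-(\pi_v\varphi_1)(\pi_v\varphi_3)\big). \tag{2}$$

The loss $\ell$ is accessed through sample losses $l(v,\theta;\xi)$ with $\xi\sim q$.

### 3.2 The VCHD Algorithm

Fix $v_0\in\mathcal V$, stepsizes $\beta,h>0$, and integers $1\le S\le T$. Let $I:=\{T-S+1,\dots,T\}$. Outer iteration $k$ consists of three steps, in which all random draws are independent.

1. Draw $\theta_{k,0}\sim\mu_0$. For $0\le t<T$, draw $\xi_{k,t}\sim q$ and $Z_{k,t}\sim\mathcal N(0,I_d)$, and set
$$\theta_{k,t+1}=\theta_{k,t}-h\nabla_\theta l(v_k,\theta_{k,t};\xi_{k,t})+\sqrt{2\tau h}\,Z_{k,t}. \tag{3}$$
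2. Draw $\tilde\xi_{k,t}\sim q$ and form $\widehat{\mathbb E}_k[\varphi_i]:=\frac1S\sum_{t\in I}\widehat\varphi_i(v_k,\theta_{k,t};\tilde\xi_{k,t})$. Here $\widehat\varphi_i$ is $\varphi_i$ with $l$ in place of $\ell$.
3. Set $v_{k+1}=\Pi_{\mathcal V}(v_k-\beta\widehat g_k)$, where $\Pi_{\mathcal V}$ is the Euclidean projection and
$$\widehat g_k:=\widehat{\mathbb E}_k[\varphi_2]-\tfrac1\tau\big(\widehat{\mathbb E}_k[\varphi_4]-\widehat{\mathbb E}_k[\varphi_1]\,\widehat{\mathbb E}_k[\varphi_3]\big). \tag{4}$$

## 4 Theoretical Analysis of VCHD

### 4.1 Assumptions

Every hypothesis below is among those of the original theorem. Our $\kappa$ and $L$ are its $\kappa_0$ and $L_H$.

**Assumption 4.1.** The functions $\ell$ and $l(\cdot,\cdot;\xi)$ are $C^2$, each $\nabla l(\cdot,\cdot;\xi)$ is $L$-Lipschitz, and $\mathbb E_\xi\nabla l=\nabla\ell$. For some $\kappa,R_0>0$, we have $\nabla^2_{\theta\theta}\ell(v,\theta)\succeq\kappa I_d$ whenever $v\in\mathcal V$ and $\|\theta\|\ge R_0$.

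In particular, $\nabla\ell$ is $L$-Lipschitz and $\kappa\le L$.

**Assumption 4.2.** At every $(v,\theta)$, we have $\mathbb E_\xi\|\nabla_\theta l-\nabla_\theta\ell\|^2\le\sigma_\theta^2d$ and $\mathbb E_\xi\|\nabla_vl-\nabla_v\ell\|^2\le\sigma_v^2p$.

**Assumption 4.3.** The set $\mathcal V$ is convex and compact, $f$ is $C^1$, and $|f|\le C_f$. The maps $\varphi_1,\varphi_2,\varphi_4$ are Lipschitz in $\theta$, uniformly over $v\in\mathcal V$.

The map $\varphi_3$ is $L$-Lipschitz by Assumption 4.1. Define

$$A:=2R_0(\kappa+L),\qquad b:=A+\max_{v\in\mathcal V}\|\nabla_\theta\ell(v,0)\|,\qquad M:=\frac{2\tau d}{\kappa}+\frac{b^2}{\kappa^2}.$$

**Lemma 4.4.** *Under Assumptions 4.1 and 4.3, for all $v\in\mathcal V$ and $x,y\in\mathbb R^d$,*

$$\langle x-y,\nabla_\theta\ell(v,x)-\nabla_\theta\ell(v,y)\rangle\ge\kappa\|x-y\|^2-A\|x-y\|. \tag{5}$$

*Moreover, $\ell(v,x)\ge\ell(v,0)+\frac\kappa2\|x\|^2-b\|x\|$ and $\int\|x\|^2\,\pi_v(dx)\le M$.*

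**Proposition 4.5.** *Under Assumptions 4.1 and 4.3, the right side of (2) is continuous on $\mathcal V$ and gives the derivative of $J_\tau$ along every segment in $\mathcal V$.*

As in the original paper, (2) also defines $\nabla J_\tau$ on the boundary of $\mathcal V$.

**Assumption 4.6.** The gradient $\nabla J_\tau$ is $L_J$-Lipschitz on $\mathcal V$, and $\mu_0$ has a finite second moment.

Throughout, $C$ denotes a constant that may change from line to line. It depends on $\tau$ and the problem data in these assumptions, but never on $v,\beta,h,K,S$ or $T$.

### 4.2 Main Convergence Result

Let $\mathcal G_\beta(v):=\beta^{-1}\big(v-\Pi_{\mathcal V}(v-\beta\nabla J_\tau(v))\big)$ and $J_\tau^\star:=\inf_{\mathcal V}J_\tau\ge-C_f$.

**Theorem 4.7.** *Let Assumptions 4.1–4.3 and 4.6 hold. If $0<\beta\le1/(2L_J)$ and $0<h\le\kappa/(4L^2)$, then for all $K\ge1$ and $1\le S\le T$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_\beta(v_k)\|^2\le\frac{4(J_\tau(v_0)-J_\tau^\star)}{\beta K}+C\Big(\frac1S+\frac1{Sh}+h\Big). \tag{6}$$

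*For fixed $\beta$, suitable choices $h=\Theta(\varepsilon)$, $K=\Theta(\varepsilon^{-1})$, $S=\Theta(\varepsilon^{-2})$ and $T=S+O(1)$ therefore make the left side at most $\varepsilon$, using $K(T+S)=\Theta(\varepsilon^{-3})$ samples.*

This contains Theorem 4.10 of Anonymous (2026). Their condition (42) requires $h\le\kappa_0/(4\max\{L_H^2,G_0^2\})$, which already implies ours. We do not need their further restrictions (53), (59) and (60), their fourth-moment hypotheses, or their regularity condition in $\xi$. Appendix A.7 extends (6) to warm starts.

### 4.3 Proof Sketch

Fix $v$ and abbreviate $\pi:=\pi_v$, $U:=\ell(v,\cdot)$ and $H:=\nabla_\theta l(v,\cdot\,;\xi)$. With $Z\sim\mathcal N(0,I_d)$ independent of $\xi$, the step (3) acts on functions by

$$Qu(x):=\mathbb E\,u\big(x-hH(x)+\sqrt{2\tau h}\,Z\big).$$

**Step 1: Lipschitz constants decay.** The gradient step stretches distances by at most $1+Lh$. Gaussian smoothing leaves a linear modulus of continuity unchanged, and divides the argument of a suitable error function by $\sqrt{1+8Lh}$. The sum of the two therefore shrinks, at short range because of the noise and at long range because of (5). Lemma A.4 deduces

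$$\operatorname{Lip}(Q^nu)\le c_0(1-ch)^n\operatorname{Lip}(u),\qquad n\ge0. \tag{7}$$

**Step 2: The Gibbs law is almost invariant.** Under $\pi$, the first-order effects of drift and noise cancel by integration by parts. Lemma A.5 bounds the remainder:

$$\|\pi Qu-\pi u\|\le Bh^{3/2}\operatorname{Lip}(u). \tag{8}$$

**Step 3: Sum the errors.** Geometric series turn (7) and (8) into a mean squared error of $O(1/(Sh)+h)$ for time averages (Proposition A.2). Projected descent (Lemma A.1) then gives (6).

Appendix A contains the complete proofs.

## 5 Conclusion

The convergence rate of VCHD follows from two elementary properties of one SGLD step. The contraction argument needs only a worst-case Lipschitz bound on the sample gradients and monotonicity of their mean at long range, so mini-batching adds no work to it. As in the original analysis, the constants can be exponentially large in the size of the nonconvex region. We have not optimized them.

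## A Appendix: Proofs

We use the notation $\pi,U,H,Q,Z$ of Section 4.3. From Section A.3 on, the hypotheses of Theorem 4.7 are in force.

### A.1 Proof of Lemma 4.4

The segment from $y$ to $x$ meets the ball $B(0,R_0)$ in length at most $2R_0$. On that part $\nabla^2U\succeq-LI_d$, and on the rest $\nabla^2U\succeq\kappa I_d$. Integrating along the segment gives (5). Taking $y=0$ yields

$$\langle x,\nabla U(x)\rangle\ge\kappa\|x\|^2-b\|x\|, \tag{9}$$

and the lower bound on $U$ follows from $U(x)-U(0)=\int_0^1\langle x,\nabla U(tx)\rangle\,dt$.

Thus $\pi$ is well defined and has Gaussian tails. For $X\sim\pi$ and any $C^1$ vector field $w$ with bounded derivative, integration by parts gives

$$\mathbb E\langle\nabla U(X),w(X)\rangle=\tau\,\mathbb E\operatorname{div}w(X). \tag{10}$$

With $w(x)=x$, (9) and Young's inequality give $\tau d\ge\frac\kappa2\mathbb E\|X\|^2-\frac{b^2}{2\kappa}$. Hence $\mathbb E\|X\|^2\le M$. ∎

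### A.2 Proof of Proposition 4.5

We have $J_\tau=\int fe^{-\ell/\tau}d\theta\big/\int e^{-\ell/\tau}d\theta$. The two integrands have $v$-gradients $(\varphi_2-\varphi_4/\tau)e^{-\ell/\tau}$ and $-(\varphi_3/\tau)e^{-\ell/\tau}$. By Lemma 4.4 and compactness of $\mathcal V$, the integrands and these gradients are bounded by $C(1+\|\theta\|)e^{-\kappa\|\theta\|^2/(4\tau)}$. Dominated convergence gives continuity and permits differentiation under the integrals. The quotient rule then gives (2). ∎

### A.3 Statement and Proof of Lemma A.1

**Lemma A.1.** *With $e_k:=\widehat g_k-\nabla J_\tau(v_k)$,*

$$\|\mathcal G_\beta(v_k)\|^2\le\tfrac4\beta\big(J_\tau(v_k)-J_\tau(v_{k+1})\big)+6\|e_k\|^2.$$

*Proof.* Let $D:=(v_k-v_{k+1})/\beta$. The projection inequality gives $\langle\widehat g_k,D\rangle\ge\|D\|^2$. By smoothness and $\beta L_J\le\frac12$,

$$\frac{J_\tau(v_k)-J_\tau(v_{k+1})}\beta\ge\langle\widehat g_k-e_k,D\rangle-\tfrac14\|D\|^2\ge\tfrac12\|D\|^2-\|e_k\|^2.$$

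Since the projection is nonexpansive, $\|\mathcal G_\beta(v_k)\|^2\le2\|D\|^2+2\|e_k\|^2$. Combining the two bounds proves the lemma. ∎

### A.4 Statement and Proof of Proposition A.2

We use (7) and (8), which are proved independently in Section A.6.

**Proposition A.2.** *Let $(X_t)$ be the chain with kernel $Q$ and $X_0=x$. For every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^m$,*

$$\mathbb E\Big\|\frac1S\sum_{n\in I}\varphi(X_n)-\pi\varphi\Big\|^2\le C\Big(\frac{1+\|x\|^2}{Sh}+h\Big).$$

*Proof.* Put $W:=\sum_{n\in I}\varphi(X_n)$ and $\Lambda:=\sum_{n\ge0}c_0(1-ch)^n=c_0/(ch)$. The variable $W$ is square integrable, since the drift is Lipschitz and the noise has bounded variance.

*Bias.* By (7), (8) and Lemma 4.4,

$$\begin{aligned}\|Q^n\varphi(x)-\pi\varphi\|&\le\|Q^n\varphi(x)-\pi Q^n\varphi\|+\sum_{j=0}^{n-1}\|\pi Q^{j+1}\varphi-\pi Q^j\varphi\|\\&\le c_0(1-ch)^n\big(\|x\|+\sqrt M\big)+B\Lambda h^{3/2}.\end{aligned}$$

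Square this, average over $n\in I$, and apply Jensen's inequality:

$$\|\mathbb EW/S-\pi\varphi\|^2\le\frac{2c_0\Lambda}S\big(\|x\|+\sqrt M\big)^2+2B^2\Lambda^2h^3. \tag{11}$$

*Variance.* For $1\le t\le T$, let $g_t:=\sum_{n\in I,\,n\ge t}Q^{n-t}\varphi$. By (7),

$$\operatorname{Lip}(g_t)\le\Lambda,\qquad\sum_{t=1}^T\operatorname{Lip}(g_t)\le\sum_{n\in I}\sum_{t=1}^nc_0(1-ch)^{n-t}\le S\Lambda.$$

The martingale $\mathbb E[W\mid X_0,\dots,X_t]$ has increments $g_t(X_t)-Qg_t(X_{t-1})$. Given $X_{t-1}$, the point $X_t$ has mean $m_t:=X_{t-1}-h\nabla U(X_{t-1})$ and total variance at most $dh(2\tau+\sigma_\theta^2h)$. A conditional mean minimizes the mean squared error, so

$$\mathbb E\|g_t(X_t)-Qg_t(X_{t-1})\|^2\le\mathbb E\|g_t(X_t)-g_t(m_t)\|^2\le\operatorname{Lip}(g_t)^2\,dh(2\tau+\sigma_\theta^2h).$$

Orthogonality of the increments gives

$$\mathbb E\|W/S-\mathbb EW/S\|^2\le\frac{\Lambda^2dh(2\tau+\sigma_\theta^2h)}S. \tag{12}$$

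Add (11) and (12), and use $\Lambda=c_0/(ch)$ and $h\le\kappa/(4L^2)$. ∎

### A.5 Proof of Theorem 4.7

Let $\delta_i:=\widehat{\mathbb E}_k[\varphi_i]-\pi_{v_k}\varphi_i$. Given $v_k$ and the inner trajectory, the $S$ errors $\widehat\varphi_i-\varphi_i$ are independent and centered, with second moments at most $(1+C_f^2)\sigma_v^2p$. Their average thus has mean square at most $C/S$. Applying Proposition A.2 conditionally on $(v_k,\theta_{k,0})$ to the remaining part of $\delta_i$ gives

$$\mathbb E\|\delta_i\|^2\le C\Big(\frac1S+\frac{1+\mathbb E\|\theta_{k,0}\|^2}{Sh}+h\Big). \tag{13}$$

From (2) and (4),

$$e_k=\delta_2-\tfrac1\tau\big(\delta_4-\delta_1\,\pi_{v_k}\varphi_3-\widehat{\mathbb E}_k[\varphi_1]\,\delta_3\big).$$

Here $|\widehat{\mathbb E}_k[\varphi_1]|\le C_f$ and $\|\pi_{v_k}\varphi_3\|\le\max_{v\in\mathcal V}\|\nabla_v\ell(v,0)\|+L\sqrt M$. Since $\theta_{k,0}\sim\mu_0$, it follows that

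$$\mathbb E\|e_k\|^2\le C\Big(\frac1S+\frac1{Sh}+h\Big).$$

Taking expectations in Lemma A.1 and averaging over $k$ proves (6). ∎

### A.6 The One-Step Estimates Needed for Theorem 4.7

It suffices to prove (7) and (8) for real-valued $u$. The vector case follows by taking inner products with unit vectors. We say that $u$ has *modulus* $\psi$ if $|u(x)-u(y)|\le\psi(\|x-y\|)$ for all $x,y$. Let $N$ be a standard normal variable.

**Lemma A.3.** *Let $\psi:\mathbb R\to\mathbb R$ be odd and Lipschitz, and let $\sigma>0$. If $u$ has modulus $\psi$, then $x\mapsto\mathbb E\,u(x+\sigma Z)$ has modulus $r\mapsto\mathbb E\,\psi(r+2\sigma N)$.*

*Proof.* Given two points at distance $r$, choose Euclidean coordinates in which they are $x=(r/2,0,\dots,0)$ and $y=-x$. Let $z^*$ be $z$ with its first coordinate negated, and set

$$D(z):=\psi(2z_1)-u(z)+u(z^*).$$

Then $D(z^*)=-D(z)$. On the half-space $z_1>0$ we have $D(z)\ge0$, and the density $\gamma$ of $x+\sigma Z$ satisfies $\gamma(z)\ge\gamma(z^*)$. Hence

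$$\mathbb E\,D(x+\sigma Z)=\int_{z_1>0}D(z)\big(\gamma(z)-\gamma(z^*)\big)\,dz\ge0.$$

Since $(x+\sigma Z)^*$ has the law of $y+\sigma Z$, this says that

$$\mathbb E\,u(x+\sigma Z)-\mathbb E\,u(y+\sigma Z)\le\mathbb E\,\psi(r+2\sigma N).$$

The same argument applies to $-u$. ∎

**Lemma A.4.** *Estimate (7) holds with $c_0:=1+2e^{LR^2/(2\tau)}$ and $c:=\kappa/(2c_0)$, where $R:=4A/\kappa$.*

*Proof.* The stepsize condition gives $Lh\le\frac14$, and hence $ch<1$. Define the odd increasing functions

$$\Gamma(r):=2\int_0^re^{L(R^2-s^2)/(2\tau)}\,ds,\qquad\psi(r):=r+\Gamma(r).$$

Then $\Gamma'\ge2$ on $[0,R]$, and $r\le\psi(r)\le c_0r$ for $r\ge0$. By iteration, it therefore suffices to show that if $u$ has modulus $\psi$, then $Qu$ has modulus $(1-ch)\psi$.

*The noise.* The function $\Gamma$ is a constant multiple of $r\mapsto\mathbb E\operatorname{sign}(r+\sqrt{\tau/L}\,N)$. Variances of independent Gaussians add, so

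$$\mathbb E\,\psi\big(r+\sqrt{8\tau h}\,N\big)=r+\Gamma\Big(\frac r{\sqrt{1+8Lh}}\Big). \tag{14}$$

*The gradient step.* Let $r:=\|x-y\|>0$ and $\hat r:=\|x-y-h(H(x)-H(y))\|$, with the same $\xi$ at both points. For every $\xi$,

$$\hat r\le(1+Lh)\,r\le\sqrt{1+8Lh}\,(1-Lh)\,r, \tag{15}$$

because $(1+8z)(1-z)^2-(1+z)^2=4z(1-4z)+8z^3\ge0$ on $[0,\frac14]$. Expanding $\hat r^2$ and using $\mathbb EH=\nabla U$ and (5), we also get

$$\mathbb E\hat r\le\frac{r^2+\mathbb E\hat r^2}{2r}\le r-h(\kappa r-A)+\tfrac12h^2L^2r\le r+h\big(A-\tfrac34\kappa r\big). \tag{16}$$

*The full step.* For each $\xi$, apply Lemma A.3 with $\sigma=\sqrt{2\tau h}$ at the points $x-hH(x)$ and $y-hH(y)$. Averaging over $\xi$ and using (14) and (15),

$$|Qu(x)-Qu(y)|\le\mathbb E\hat r+\Gamma\big((1-Lh)r\big).$$

- If $r\ge R$, then (16) gives $\mathbb E\hat r\le r-\frac12\kappa hr$, and the second term is at most $\Gamma(r)$.
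- If $r\le R$, then $\mathbb E\hat r\le r+Lhr$, and the second term is at most $\Gamma(r)-2Lhr$.

Since $\kappa\le L$, in both cases the sum is at most $\psi(r)-\frac12\kappa hr\le(1-ch)\psi(r)$. ∎

**Lemma A.5.** *Estimate (8) holds with $B:=d(\tau L+\sigma_\theta^2)/\sqrt\tau$.*

*Proof.* Let $u$ be 1-Lipschitz and put $u_s(x):=\mathbb E\,u(x+\sqrt{2\tau s}\,Z)$. For $s>0$, this function is smooth and satisfies

$$\partial_su_s=\tau\Delta u_s,\qquad\|\nabla u_s\|\le1,\qquad\|\nabla^2u_s\|_{\rm op}\le(2\tau s)^{-1/2}. \tag{17}$$

The last bound follows from $\nabla^2u_s(x)=(2\tau s)^{-1/2}\,\mathbb E[\nabla u(x+\sqrt{2\tau s}\,Z)Z^\top]$.

Take $X\sim\pi$ independent of $\xi$, and set

$$Y_s:=X-sH(X),\qquad\zeta:=H(X)-\nabla U(X),\qquad F(s):=\mathbb E\,u_s(Y_s).$$

The function $F$ is continuous on $[0,h]$, with $F(0)=\pi u$ and $F(h)=\pi Qu$. By (17) and $\mathbb E\|H(X)\|<\infty$, we may differentiate under the expectation for $s>0$:

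$$F'(s)=\mathbb E\big[\tau\Delta u_s(Y_s)-\langle\nabla U(X)+\zeta,\nabla u_s(Y_s)\rangle\big].$$

For fixed $\xi$, apply (10) to $w(x)=\nabla u_s(x-sH(x))$. Its divergence at $X$ is $\Delta u_s(Y_s)-s\operatorname{tr}(\nabla^2u_s(Y_s)\nabla H(X))$. The Laplacians cancel, leaving

$$F'(s)=\tau s\,\mathbb E\operatorname{tr}\big(\nabla^2u_s(Y_s)\nabla H(X)\big)-\mathbb E\big\langle\zeta,\nabla u_s(Y_s)-\nabla u_s(Y_s+s\zeta)\big\rangle.$$

Inserting $\nabla u_s(Y_s+s\zeta)$ changes nothing, because $Y_s+s\zeta=X-s\nabla U(X)$ depends only on $X$ and $\mathbb E[\zeta\mid X]=0$. Now (17), $\|\nabla H\|_{\rm op}\le L$ and $\mathbb E\|\zeta\|^2\le\sigma_\theta^2d$ give

$$|F'(s)|\le\frac{s\,d(\tau L+\sigma_\theta^2)}{\sqrt{2\tau s}}\le B\sqrt s.$$

Integrating over $[0,h]$ proves (8). ∎

### A.7 Statement and Proof of the Warm-Start Result

This extension is not needed for Theorem 4.7. It recovers Proposition A.13 of Anonymous (2026) without a separate Poincaré hypothesis or a burn-in condition.

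**Corollary A.6.** *Bound (6) also holds if, for $k\ge1$, the inner chain starts at $\theta_{k-1,T}$, or at any point with the same law that is independent of the subsequent draws.*

*Proof.* By (13), it suffices to bound $\sup_k\mathbb E\|\theta_{k,0}\|^2$. Use (9), $\|\nabla U(x)\|\le L\|x\|+b$, $2hL^2\le\kappa/2$ and Young's inequality. Uniformly in $v$, they give

$$\begin{aligned}(Q\|\cdot\|^2)(x)&\le\|x\|^2-2h(\kappa\|x\|^2-b\|x\|)+2h^2(L^2\|x\|^2+b^2)+dh(2\tau+\sigma_\theta^2h)\\&\le(1-\kappa h)\|x\|^2+Ch.\end{aligned}$$

The second moment is unchanged between the end of one inner loop and the start of the next. By induction, it never exceeds $\max\{\mathbb E\|\theta_{0,0}\|^2,\,C/\kappa\}$. ∎
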